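# VISIBLE OVERFITTING: CERTIFYING INTERPOLATION FROM THE TRAINING SAMPLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can an interpolating predictor be much worse than its leave-one-out errors suggest? For ridge and minimum-norm least squares, with i.i.d. data and a $[0,1]$-valued loss nondecreasing in the absolute residual, we prove $\mathbb E[R\,\mathbf 1\{N\le k\}]\le (k+1)/(n+1)$. Here $R$ is the population risk after training on all $n$ examples, and $N$ is the total loss of the doubled leave-one-out residuals. This holds for every distribution and sample size, without conditions on stability, noise, norms, or spectrum. It comes from an inequality for arbitrary symmetric learning rules.

For minimum-norm least squares with clipped squared loss, we then determine how tight any certificate can be. At fixed confidence, a distribution-free bound can have order $\omega(n\rho)/n$, where $\rho$ is the expected risk at sample size $n-1$, exactly when $\int^\infty dx/\omega(x)<\infty$. In normalized noiseless regression and sufficient dimension, instances with learning curve at most $K/n$ can be certified at the sharp scale $\min\{K/\delta,\log n\}/n$, for failure probabilities $1/n\le\delta\le1/32$. Finally, for every convex feature set containing the origin, Kolmogorov widths determine the price of interpolation up to universal constants.

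## 1 INTRODUCTION

An interpolating predictor has zero training error whether or not it generalizes, and no examples remain on which to test it. Anonymous (2027) makes this difficulty precise in noiseless linear regression. Exact fitting raises the minimax risk from order $1/n$ to order $\log n/n$. In the worst case, the training sample cannot certify a smaller risk even when the true risk is zero. That paper also gives a commutation condition under which training to convergence is safe. It leaves open how to recognize safety from data and which other geometries are safe. We address both questions, and our answer to the first extends well beyond the noiseless model.

**Can risk hide from leave-one-out errors?** Leave-one-out error is unbiased for the expected risk at sample size $n-1$. Its relation to the model actually trained on $n$ examples is usually established through stability or assumptions on the design. Stability fails for least squares near an interpolation threshold, where the ordinary jackknife can undercover badly (Barber et al., 2021). We show that a one-sided guarantee survives at every sample size. The reason is an ordering: any $n+1$ examples can be ranked so that deleting a later one preserves at least half the magnitude of each earlier one's leave-one-out residual.

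**How tight can a certificate be?** Known impossibility results exclude bounds that always track the realized risk (Gastpar et al., 2024; Anonymous, 2027). We compare certificates with the *expected* risk of the instance at hand. For minimum-norm least squares, this comparison has an exact answer in the form of an integral test.

**Which feature geometries make interpolation costly?** For convex feature sets, the answer depends only on how well they can be approximated by subspaces.

Our main contributions are:

1. **A leave-one-out inequality without stability (§3):** For bounded losses, we bound the risk of any symmetric learning rule through an observable count. For penalized zero-one risk minimization, the leave-one-out mistake count suffices. For least squares, doubled leave-one-out residuals suffice, and the factor two is optimal. Power losses and penalties with exponents in $(1,\infty)$ are covered with other constants.
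2. **Optimal certificates (§4):** We prove the integral test, with a lower bound against every certificate. In the model of Anonymous (2027), we obtain a test for safe interpolation that uses no validation data, and we find the sharp certification scale on safe instances.
3. **A geometric law for the price of interpolation (§5):** For a convex subset of the unit ball containing the origin, with widths $\sigma_M$, the interpolating minimax risk has order $n^{-1}\max_{M<n}\sigma_M^2\log(M+2)$.

## 2 Statistical setup and certificates

Logarithms are natural, and unspecified constants are universal. We write $\mathbb E[X;A]$ for $\mathbb E[X\mathbf 1_A]$ and assume measurability of the quantities whose expectations appear.

**Risk and learning rules.** The sample $S=(z_1,\dots,z_n)$ is i.i.d. from $D$, and $S^{-i}$ omits $z_i$. A learning rule $\widehat w$ is a deterministic function of a finite sample, invariant under its permutations. For a loss $\ell(w;z)\in[0,1]$, put
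$$R(S)=\mathbb E_{z\sim D}\,\ell(\widehat w(S);z),\qquad \rho_n=\mathbb E R(S).$$

**Certificates.** A certificate $U$ is a function of $S$ and independent randomness. It is *valid at level $\delta$* over a class of distributions if $\mathbb P\{R(S)>U\}\le\delta$ throughout that class.

**Regression.** Here $z=(x,y)$, with $x$ in a separable Hilbert space and $y\in\mathbb R$. Kernel methods are therefore included. The leave-one-out residuals are
$$r_i=y_i-\langle x_i,\widehat w(S^{-i})\rangle .$$
The loss is $g(|y-\langle x,w\rangle|)$ for a nondecreasing $g:[0,\infty)\to[0,1]$. The *clipped squared loss* has $g(u)=\min\{1,u^2\}$. Ridge regression minimizes $\sum_i(y_i-\langle x_i,w\rangle)^2+\lambda\|w\|^2$, with the same $\lambda$ when an example is omitted. Its limit as $\lambda\downarrow0$ is minimum-norm least squares.

**The normalized noiseless model.** Only Sections 4.2 and 5 assume $y=\langle x,w^*\rangle$, $\|x\|\le1$, and $\|w^*\|\le1$. There we follow Anonymous (2027) and measure risk by $F(w)=\frac12\mathbb E\langle x,w-w^*\rangle^2$. Gradient descent (GD) and fixed-dataset SGD, started at zero with step size $1/4$, converge to the minimum-norm interpolator $w_\infty$. Since $\|w_\infty-w^*\|\le1$, its clipped squared risk equals $2F(w_\infty)$.

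## 3 Leave-one-out errors control the risk

We first give an inequality for general rules, then reduce it to ordinary leave-one-out quantities.

### 3.1 A general inequality

A *score* assigns to each sample $S$ and hypothesis $w$ a value $L_S(w)$ in a totally ordered set. We require symmetry in $S$ and $L_{S^{-i}}(w)\le L_S(w)$. Any penalty plus a sum of nonnegative training losses is a score. Define
$$\overline N(S)=\sum_{i=1}^n\sup\big\{\ell(w;z_i):\ L_{S^{-i}}(w)\le L_S(\widehat w(S))\big\}.\tag{3.1}$$
The $i$th term is the worst loss on $z_i$ of a hypothesis that matches the learner's score when excused from that example.

**Theorem 3.1** (Risk is controlled by an observable count)**.** *For every learning rule, score, distribution, and $n\ge1$, and every nonincreasing integrable $\psi:(0,n+1]\to[0,\infty)$,*
$$(n+1)\,\mathbb E\big[R(S)\,\psi(1+\overline N(S))\big]\le\int_0^{(n+1)\rho_n}\psi(x)\,dx.\tag{3.2}$$
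*In particular, for every $k\ge0$,*
$$\mathbb E[R(S);\,\overline N(S)\le k]\le\frac{k+1}{n+1}.\tag{3.3}$$
*With $\widehat\rho=(1+\overline N)/(n+1)$, the certificate*
$$U=\frac{\widehat\rho\,\log^2(e^2/\widehat\rho)}{2\delta}\tag{3.4}$$
*is valid at level $\delta$ over all distributions.*

**Corollary 3.2** (Classification)**.** *Suppose $\ell$ takes values in $\{0,1\}$ and $\widehat w(S)$ minimizes $\sum_i\ell(w;z_i)+\Omega(w)$, with ties broken by a fixed total order. For any hypothesis class and penalty for which this rule is defined, (3.2)–(3.4) hold with the number of leave-one-out mistakes in place of $\overline N$.*

*Remark 3.1* (**What the inequality guarantees**). Suppose a model is deployed only when its count is at most $k$. Then the expected loss incurred through deployment is at most $(k+1)/(n+1)$. This is a joint statement about acceptance and loss. A useful guarantee conditional on acceptance also requires acceptance to be reasonably likely.

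### 3.2 Regression

For a differentiable convex function $f$, let $B_f(w,h)=f(w+h)-f(w)-\langle\nabla f(w),h\rangle$. For $b\ge1$, call $f$ *$b$-balanced* if
$$B_f(w,-h)\le b\,B_f(w,h)\qquad\text{for all }w,h.$$
Convex quadratics are $1$-balanced. The function $|t|^p$ is $b_p$-balanced for each $1<p<\infty$ (Appendix A.2). Sums, positive multiples, and composition with affine maps preserve the constant. It is therefore unaffected by the data, the dimension, and the regularization strength.

**Theorem 3.3** (Leave-one-out residuals suffice)**.** *Let $\widehat w(S)$ minimize*
$$L_S(w)=\sum_{i}\varphi(y_i-\langle x_i,w\rangle)+\Omega(w),$$
*where $\varphi$ and $\Omega$ are $b$-balanced, $\varphi\ge0$, $\varphi(0)=0$, and $\Omega$ is strictly convex and coercive. Alternatively, let $\widehat w$ be a pointwise limit of such rules with a common $b$. For every distribution, every $n\ge1$, and every nondecreasing $g$ with values in $[0,1]$, statements (3.2)–(3.4) hold with $\overline N$ replaced by*
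$$N=\sum_{i=1}^n g\big((1+b)|r_i|\big).$$
*For ridge and minimum-norm least squares, $1+b=2$. For the latter rule, (3.3) fails if two is replaced by any smaller constant.*

*Remark 3.2* (**The certificate is small whenever the method learns**). For least squares and the clipped squared loss, $g(2u)\le4g(u)$ gives
$$\mathbb EN\le4n\rho_{n-1}.\tag{3.5}$$
At fixed $\delta$, the certificate (3.4) thus tends to zero in probability along every sequence of problems with $n\to\infty$ and $\rho_{n-1}\to0$. Its validity does not depend on this convergence. Theorem 3.3 also covers minimum-$\ell_q$-norm interpolation in $\mathbb R^d$ for $1<q<\infty$, by sending the weight of the penalty $\|w\|_q^q$ to zero.

## 4 Optimal certificates

Certificate (3.4) loses a logarithmic factor and a factor $1/\delta$. We show that losses of both kinds are unavoidable, even with full access to the sample.

### 4.1 An integral test

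**Theorem 4.1** (Attainable tightness)**.** *Consider minimum-norm least squares with the clipped squared loss. Fix $0<\delta\le1/16$ and a nondecreasing $\omega:[0,\infty)\to[1,\infty)$. The following are equivalent.*

*(i) There are a constant $C=C(\omega,\delta)$ and certificates valid at level $\delta$ over all distributions such that, for every $n$, dimension, and distribution,*
$$\mathbb P\Big\{U\le \frac{C\,\omega(n\rho_{n-1})}{n}\Big\}\ge\frac34.$$

*(ii) $\displaystyle\int_0^\infty\frac{dx}{\omega(x)}<\infty$.*

*Under (ii), $U$ can be a function of $N$ and $n$ alone. The implication from (i) to (ii) uses only noiseless distributions.*

*Remark 4.1* (**The cost of adapting to the instance**). For each $\varepsilon>0$, the profile $(1+x)\log^{1+\varepsilon}(e+x)$ is attainable, whereas $(1+x)\log(e+x)$ is not. Leave-one-out residuals attain every profile that any certificate can attain. In this sense, the Gram matrix, the norm of the solution, and the training trajectory add nothing.

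### 4.2 Recognizing safe interpolation

Call a normalized noiseless instance *$K$-safe* if $\mathbb EF(w_\infty)\le K/(m+1)$ at every sample size $m\ge0$. Theorem 4.4 of Anonymous (2027) gives a sufficient population condition for safety. The next result needs no such condition.

**Corollary 4.2** (An observable rule for training to convergence)**.** *Fix $k>0$, and compute $Q=\sum_i r_i^2$ for the minimum-norm interpolator. Output $w_\infty$ if $Q\le k$, and ridge with $\lambda=1$ otherwise. On every normalized noiseless instance, the output has expected risk at most $(2k+1)/n$. On every $K$-safe instance, it equals $w_\infty$ with probability at least $1-2K/k$.*

Now consider certificates for $F(w_\infty)$ that are valid at level $\delta$ over *all* normalized noiseless instances in $\mathbb R^d$. Let $W(n,K,\delta)$ be the infimum of the values $a$ for which some such certificate satisfies $\mathbb P\{U\le a\}\ge3/4$ on every $K$-safe instance.

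**Theorem 4.3** (Sharp certification scale on safe instances)**.** *For all sufficiently large $n$, every $d\ge n$, every $K\ge1$, and $1/n\le\delta\le1/32$,*
$$W(n,K,\delta)=\Theta\Big(\frac1n\min\Big\{\frac K\delta,\ \log n\Big\}\Big).\tag{4.1}$$

*Remark 4.2* (**When validation data are unnecessary**). Theorem 5.1 of Anonymous (2027) shows that order $n$ validation examples are needed to certify all zero-risk endpoints at scale $1/n$. For fixed $K$ and $\delta$, we reach that scale on $K$-safe instances with none, while remaining valid on unsafe instances. Their bound (5.4) then extends our certificate to later averaged iterates. The price of confidence, however, is linear in $1/\delta$ until the worst-case scale is reached.

## 5 Feature geometry and the price of interpolation

Section 4 recognizes safety after sampling. We now ask when the feature set guarantees it in advance. For a nonempty subset $\mathcal X$ of the unit ball of a separable Hilbert space, define the Kolmogorov widths and their weighted maximum by
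$$\sigma_M=\inf_{\dim E\le M}\ \sup_{x\in\mathcal X}\operatorname{dist}(x,E),\qquad
\Gamma_n=\max_{0\le M<n}\sigma_M^2\log(M+2),$$
where $E$ ranges over linear subspaces. Let $\mathcal R_{\rm int}(n;\mathcal X)$ and $\mathcal R_{\rm free}(n;\mathcal X)$ be the minimax expected risks over normalized noiseless instances with features in $\mathcal X$. The first is taken over possibly randomized interpolating estimators of the parameter vector. The second drops the interpolation requirement.

**Theorem 5.1** (Sharp width law)**.** *Let $n\ge1$.*

*(i) For every $\mathcal X$ and every instance on it, $\mathbb EF(w_\infty)\le C\Gamma_n/n$. The $T$-point prefix averages of GD and fixed-dataset SGD have expected risk at most $C(1/T+\Gamma_n/n)$ for every $T\ge1$.*

*(ii) If $\mathcal X$ is convex and contains the origin, then*
$$\mathcal R_{\rm int}(n;\mathcal X)=\Theta(\Gamma_n/n),\qquad \mathcal R_{\rm free}(n;\mathcal X)=\Theta(\sigma_0^2/n).$$
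*For such a set, interpolation costs only a constant factor at all sample sizes if and only if $\sigma_M=O(1/\sqrt{\log M})$.*

*Remark 5.1* (**Intermediate prices and the role of convexity**). The unit ball of $\mathbb R^d$ recovers Theorem 3.1 of Anonymous (2027). Ellipsoids with $\sigma_M\asymp(\log M)^{-\gamma}$, $0<\gamma<1/2$, have price $(\log n)^{1-2\gamma}$. Convexity cannot simply be omitted: an infinite orthonormal system has $\sigma_M=1$ but satisfies their commutation condition. Our lower bound uses convexity only to supply one additional feature, a barycenter.

## 6 Related work

**Cross-validation.** Classical guarantees use stability, or weaker stability combined with capacity control (Rogers & Wagner, 1978; Kearns & Ron, 1999). Stability also underlies recent conditional guarantees (Steinberger & Leeb, 2023; Amann et al., 2025). Under design assumptions, cross-validation is consistent for kernel ridge regression and gradient descent (Misiakiewicz & Saeed, 2024; Patil et al., 2024). Those results give additive accuracy where their hypotheses hold. Ours is one-sided and multiplicative, and applies to every distribution at every sample size. We borrow the device of deleting pairs from an augmented sample from Barber et al. (2021). Their jackknife+ builds prediction intervals from the leave-one-out models, whereas we certify the full-sample model.

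**Certification and compression.** Bartlett & Long (2021), Gastpar et al. (2024), and Feldman et al. (2026) give obstructions to tight bounds or to estimating data-dependent risks. Anonymous (2027) is the closest work. Our certification lower bounds adapt its device of conditioning on an absent atom, and our interpolation lower bound adapts its hidden target. For zero-one losses, our argument is related to one-inclusion graphs (Haussler et al., 1994). Compression gives better dependence on confidence when a small compression set exists (Campi & Garatti, 2023). Least squares generally depends on every example.

**Sampling inequalities.** Lemma C.1 refines the inequality of Rudelson (1999) by assigning each vector a logarithmic weight according to its rank in length. Its form and its doubly exponential blocks are inspired by Latała et al. (2018).

## 7 Discussion and conclusion

Leave-one-out residuals certify least squares at every sample size, and for the minimum-norm rule they attain every tightness profile available to any certificate. The guarantees concern total bounded risk and do not certify small excess risk above a noise floor. Theorem 3.1 applies to hinge losses and $\ell_1$ penalties, but we have not shown that its count is comparable to their leave-one-out error. A geometric characterization for nonconvex feature sets also remains open.

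## Contents of Appendix

**Proof guide.** Appendices A, B, and C prove the results of Sections 3, 4, and 5, respectively. In the normalized noiseless model, put $H=\mathbb E\,xx^\top$, $H_S=n^{-1}\sum_i x_ix_i^\top$, and
$$Z_S=\sup_{\|v\|\le1}\langle v,(H-2H_S)v\rangle .$$
Then $F(w_\infty)\le Z_S/2$. We use three dimension-free facts from Anonymous (2027):

- **(F1)** Ridge with $\lambda=1$ in our normalization has expected risk at most $1/(2n)$ (their Proposition K.1).
- **(F2)** With probability at least $1-\delta$, $Z_S\le\frac9{2n}\log\frac{1+2n}\delta$ (their Lemma E.2).
- **(F3)** The prefix averages of either gradient method have expected risk at most $\frac{16}{7T}+\frac12\mathbb EZ_S$ (their (3.7) and (D.1)).

## A THE LEAVE-ONE-OUT INEQUALITY

### A.1 Ordering an augmented sample

*Proof of Theorem 3.1.* Draw $V=(z_1,\dots,z_{n+1})$ and define
$$w_i=\widehat w(V^{-i}),\qquad a_i=\ell(w_i;z_i),\qquad\theta_i=L_{V^{-i}}(w_i).$$
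For a fixed realization, relabel so that $\theta_1\le\dots\le\theta_{n+1}$. If $i<j$, monotonicity of the score gives
$$L_{V^{-i,j}}(w_i)\le\theta_i\le\theta_j.\tag{A.1}$$
Thus $w_i$ is admissible in the supremum associated with $z_i$ in $\overline N(V^{-j})$. Writing $A_j=a_1+\dots+a_j$, we obtain
$$1+\overline N(V^{-j})\ge1+A_{j-1}\ge A_j.\tag{A.2}$$
Since $\psi$ is nonincreasing,
$$\sum_{j=1}^{n+1}a_j\,\psi(1+\overline N(V^{-j}))\le\sum_{j=1}^{n+1}\int_{A_{j-1}}^{A_j}\psi=\int_0^{A_{n+1}}\psi .$$
Both ends of this inequality are invariant under relabeling. In the original labeling, $z_j$ is independent of $V^{-j}$. Each summand on the left therefore has expectation $\mathbb E[R\,\psi(1+\overline N)]$, and $\mathbb EA_{n+1}=(n+1)\rho_n$. The primitive of $\psi$ is concave, so Jensen's inequality proves (3.2).

Taking $\psi(x)=\mathbf 1\{x\le k+1\}$ gives (3.3). For (3.4), take
$$\psi(x)=\frac1{x\log^2(e^2(n+1)/x)}.$$
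This function is nonincreasing on $(0,n+1]$ and has integral $1/2$. Hence $\mathbb E[R/U]\le\delta$, and Markov's inequality applies. ∎

The proof used the count only through (A.2) and its range $[0,n]$. Any symmetric count with these two properties satisfies the same conclusions.

*Proof of Corollary 3.2.* Use the lexicographically ordered score $L_S(w)=(\sum_i\ell(w;z_i)+\Omega(w),\,w)$. Suppose $v=\widehat w(S^{-i})$ is correct on $z_i$. Then
$$L_S(\widehat w(S))\le L_S(v)=L_{S^{-i}}(v).$$
Since $v$ uniquely minimizes $L_{S^{-i}}$, it is the only admissible hypothesis in the $i$th term of (3.1), and that term vanishes. Each remaining term is at most one. The mistake count thus dominates $\overline N$ and satisfies (A.2). ∎

### A.2 Balanced objectives

**Lemma A.1.** *For the objective in Theorem 3.3, if $L_{S^{-i}}(w)\le\min L_S$, then $|y_i-\langle x_i,w\rangle|\le(1+b)|r_i|$.*

*Proof.* Let $G=L_{S^{-i}}$, with minimizer $w_0$, and put $h=w-w_0$. The function $G$ is $b$-balanced and $\nabla G(w_0)=0$. It suffices to prove $|\langle x_i,h\rangle|\le b|r_i|$.

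Suppose otherwise. Then $h\ne0$, and $t=r_i/\langle x_i,h\rangle$ satisfies $|t|<1/b$. Convexity, together with balance if $t<0$, gives
$$G(w_0+th)-G(w_0)\le b|t|\,\big(G(w)-G(w_0)\big)<G(w)-G(w_0).$$
The last inequality is strict because $w_0$ is the unique minimizer. The vector $w_0+th$ fits $z_i$ exactly, so
$$L_S(w_0+th)=G(w_0+th)<G(w)\le\min L_S,$$
a contradiction. ∎

*Proof of Theorem 3.3.* Apply Lemma A.1 to $S=V^{-j}$, using (A.1). Every $V$ thus has an ordering in which
$$|y_i-\langle x_i,\widehat w(V^{-i})\rangle|\le(1+b)\,|y_i-\langle x_i,\widehat w(V^{-i,j})\rangle|\qquad(i<j).\tag{A.3}$$
There are finitely many orderings, so this property passes to pointwise limits of rules along a subsequence. Applying $g$ to (A.3) and summing over $i<j$ gives (A.2) for $N$. The three conclusions follow.

For optimality of two, let $M=\lfloor\sqrt n\rfloor$ and define $p$ by $q:=(1-p)^n=1/(4M)$. Then $p=\Theta(\log n/n)$. In $\mathbb R^M$, draw each $(e_j,0)$ with probability $p$, and draw $(\mathbf 1,1)$ otherwise. Two given coordinate examples are both absent with probability at most $q^2$. The probability that exactly one is absent is therefore at least
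$$Mq(1-Mq)=3/16.\tag{A.4}$$
For large $n$, with probability at least $1/8$, this happens and $(\mathbf 1,1)$ appears at least twice.

If $j$ is the absent coordinate, then $\widehat w=e_j$. Deleting a coordinate example that appears once gives it a residual of magnitude $1/2$. All other leave-one-out residuals vanish. Take $g=\mathbf 1_{[1,\infty)}$. On this event $R=p$, while every multiplier below two gives count zero. Since $p/8>1/(n+1)$ for large $n$, (3.3) fails. ∎

Finally, for $f(t)=|t|^p$ with $1<p<\infty$, the ratio $B_f(t,-h)/B_f(t,h)$ is homogeneous of degree zero and continuous for $h\neq0$. It tends to one as $h/t\to0$. It is therefore bounded, which proves that $f$ is balanced.

## B OPTIMALITY OF THE CERTIFICATES

### B.1 Proof of Theorem 4.1

**Sufficiency.** Take $\psi(x)=1/\omega((x-1)_+/16)$ and $I=\int_0^\infty\psi<\infty$. By Theorem 3.3 and Markov's inequality,
$$U=\frac{I\,\omega(N/16)}{\delta(n+1)}$$
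is valid at level $\delta$. By (3.5), $N\le16n\rho_{n-1}$ with probability at least $3/4$. This proves (i).

**Necessity.** Suppose (i) holds but the integral diverges. Absorb $\max\{C,1\}$ into $\omega$. Starting from $T_1=0$, define
$$\Lambda_j=3+\omega(T_j+1),\qquad\mu_j=e^{-\Lambda_j},\qquad T_{j+1}=T_j+\Lambda_j\mu_j.$$
If $(T_j)$ were bounded, its increments would be bounded away from zero. Hence $T_j\to\infty$. Moreover,
$$\mu_j=\frac{T_{j+1}-T_j}{\Lambda_j}\ge\int_{T_j}^{T_{j+1}}\frac{dx}{4\,\omega(x+1)},$$
so $\sum_j\mu_j=\infty$. Since $\mu_j\le e^{-4}$, there is an $M$ with $1/8\le\sum_{j\le M}\mu_j\le1/6$. Keep $M$ fixed and let $n\to\infty$.

Define $M$ examples, called links, by $(e_1,1)$ and $(e_j-e_{j-1},0)$ for $2\le j\le M$. Let $P$ draw link $j$ with probability $\Lambda_j/n$, and $(0,0)$ otherwise. The all-ones vector fits every example. Let $P_j$ be $P$ conditioned on not drawing link $j$.

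If $J$ is the first link absent from the sample, the minimum-norm interpolator equals one before coordinate $J$ and zero from $J$ onward. Its loss is one on link $J$ and zero on every other link. Under $P_j$ we have $J\le j$, and only $J<j$ contributes risk. Thus
$$n\rho_{n-1}(P_j)\le\sum_{i<j}\Lambda_i\mu_i+o(1)\le T_j+1.$$
By (i), $U<\Lambda_j/n$ with $P_j^n$-probability at least $3/4$. Also, $J=j$ with $P_j^n$-probability at least $5/6-o(1)$.

Under $P^n$, link $j$ is absent with probability $\mu_j+o(1)$, and the conditional sample law is $P_j^n$. On $\{J=j\}$, the risk under $P$ is $\Lambda_j/n$. Consequently,
$$\mathbb P_P\{R>U\}\ge\sum_{j\le M}\mu_j\Big(\frac34-\frac16\Big)-o(1)\ge\frac7{96}-o(1)>\frac1{16}$$
for large $n$. This contradicts validity. ∎

### B.2 Upper bounds in the normalized model

*Proof of Corollary 4.2.* For the clipped squared loss, $R=2F(w_\infty)$ and $N\le4Q$. Theorem 3.3 gives
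$$\mathbb E[F(w_\infty);Q\le k]\le\frac{4k+1}{2(n+1)}.\tag{B.1}$$
Adding (F1) bounds the expected risk of the output by $(2k+1)/n$. On a $K$-safe instance, $\mathbb EQ=n\rho_{n-1}\le2K$. Markov's inequality gives the acceptance probability. ∎

For the upper bound in Theorem 4.3, set $U=(32K+1)/(2\delta(n+1))$ when $Q\le8K$, and $U=1/2$ otherwise. By (B.1), this certificate is valid. On a $K$-safe instance, the first case occurs with probability at least $3/4$. Thus $W=O(K/(\delta n))$. The constant certificate from (F2) gives $W=O(\log n/n)$ for $\delta\ge1/n$.

### B.3 Lower bound in Theorem 4.3

The hard instances must be safe at every sample size. We arrange this by making a shared constraint take effect only when almost $n$ examples have arrived.

**Construction.** Put
$$\Lambda=\tfrac18\min\{K/\delta,\log n\},\qquad p=\Lambda/n,\qquad q=(1-p)^n,$$
$$M=\lceil4\delta/q\rceil,\qquad h=n-2\lceil\sqrt n\rceil .$$
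Then $Mq\ge4\delta$ and $(M-1)q\le4\delta$. Also $q\ge e^{-2\Lambda}\ge n^{-1/4}$, so $M\le1+n^{1/4}$.

Work in $\mathbb R^{M+1}\times\mathbb R^h$, whose dimension is at most $n$ for large $n$. Denote the basis of the first factor by $e_0,\dots,e_M$. Take $w^*=e_0$ and $a=(M+1)^{-1/2}\sum_{j=0}^Me_j$. The law $P$ draws each of $e_1,\dots,e_M$ with probability $p$. Otherwise it draws the auxiliary feature
$$(\varepsilon\xi_0a,\ \xi_1,\dots,\xi_h),$$
where $\xi$ is uniform on the unit ball of $\mathbb R^{h+1}$ and $0<\varepsilon\le1$ is chosen below. Let $P_j$ be $P$ conditioned on not drawing $e_j$. Its remaining coordinate features each have probability $p'=p/(1-p)\le2p$.

Call a sample *active* if it contains at least $h+1$ auxiliary features. Their vectors $\xi$ then span $\mathbb R^{h+1}$ almost surely. Interpolation forces the last $h$ coordinates to vanish and forces $\sum_{j=0}^Mw_j=1$. Hence $w_\infty$ spreads unit mass equally over coordinate zero and the unobserved coordinates.

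**Each $P_j$ is $K$-safe.** On an inactive sample, the vectors $(\xi_1,\dots,\xi_h)$ are almost surely linearly independent. There is then an interpolator supported on the last $h$ coordinates, with norm $\varepsilon Y$ for a finite $Y$ that does not depend on $\varepsilon$. All labels have magnitude at most $\varepsilon$. Therefore $F(w_\infty)\to0$ on this event as $\varepsilon\to0$.

The probability that a sample of size $m$ is inactive decays exponentially in $m$, and $F(w_\infty)\le1/2$. By dominated convergence, we may fix $\varepsilon$ so that, for every $j$,
$$\sum_{m\ge0}(m+1)\,\mathbb E_{P_j^m}[F(w_\infty);\text{inactive}]\le\tfrac12.$$

An active sample has $m>h$. Only absent coordinate features in the support of $P_j$ contribute risk, at most $p'/8$ each. If $M=1$, there are none. If $M\ge2$, then $e^{-2\Lambda}\le q<4\delta\le1/8$, which gives $hp\ge1$ for large $n$. The sequence $(m+1)(1-p)^m$ is then nonincreasing for $m\ge h$, and its value at $h$ is at most $2nq$. Thus
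$$(m+1)\,\mathbb E_{P_j^m}[F(w_\infty);\text{active}]\le\frac{2p}8(M-1)\,2nq\le2\delta\Lambda\le\frac K4.$$
The two contributions sum to at most $K$.

**Indistinguishability.** Suppose a valid certificate satisfies $U<p/8$ with probability at least $3/4$ under every $P_j^n$. Let $G_j$ be the event that the sample is active and $e_j$ is the only absent feature among $e_1,\dots,e_M$.

Under $P_j^n$, another such feature is absent with probability at most $(M-1)q\le1/8$. By Markov's inequality, the sample is inactive with probability at most $nMp'/(n-h)\le1/8$ for large $n$. Hence $G_j\cap\{U<p/8\}$ has probability at least $1/2$.

Under $P^n$, the feature $e_j$ is absent with probability $q$, and the conditional law is $P_j^n$. The events $G_j$ are disjoint. On $G_j$ we have $w_\infty=(e_0+e_j)/2$, whose risk under $P$ is $p/8$. Therefore
$$\mathbb P_P\{F(w_\infty)>U\}\ge Mq/2\ge2\delta,$$
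a contradiction. Thus $W\ge p/8$, which completes (4.1). ∎

## C THE WIDTH LAW

### C.1 A dimension-free bound for random signs

Let $\epsilon_i$ be independent uniform signs. We use the noncommutative Khintchine inequality (see Mackey et al., 2014): for symmetric matrices $X_i$ and integers $p\ge1$,
$$\mathbb E\operatorname{tr}\Big(\sum_i\epsilon_iX_i\Big)^{2p}\le(2p-1)^p\operatorname{tr}\Big(\sum_iX_i^2\Big)^p.\tag{C.1}$$

**Lemma C.1.** *Suppose $v_1,\dots,v_n$ satisfy $\sum_iv_iv_i^\top\preceq I$ and $\|v_i\|^2\le\theta/\log(i+1)$. Then $B=\sum_i\epsilon_iv_iv_i^\top$ satisfies*
$$\mathbb P\{\|B\|>76s\sqrt\theta\}\le3s^{-8}\qquad(s\ge2).$$

*Proof.* Let $n_j=2^{2^j}$ and $E_j=\operatorname{span}\{v_i:i\le n_j\}$ for $j\ge0$, with $E_{-1}=\{0\}$. Let $\Pi_j$ project onto $E_j\ominus E_{j-1}$. If $\Pi_lv_i\ne0$ and $l\ge1$, then $i>n_{l-1}$. For every $l\ge0$, it follows that $\Pi_lv_i\ne0$ implies $\|v_i\|^2\le\tau_l:=3\theta2^{-l}$.

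For $j\le l$, write $\Pi_lB\Pi_j=\sum_i\epsilon_iM_i$, where $M_i=(\Pi_lv_i)(\Pi_jv_i)^\top$. Only indices with $\Pi_lv_i\neq0$ contribute, so
$$\sum_iM_iM_i^\top\preceq\tau_lI,\qquad\sum_iM_i^\top M_i\preceq\tau_l\Pi_j.$$
These two sums have the same trace, which is at most $\tau_ln_j$. Applying (C.1) to $X_i=\begin{pmatrix}0&M_i\\M_i^\top&0\end{pmatrix}$ gives
$$\mathbb E\|\Pi_lB\Pi_j\|^{2p}\le2n_j(2p\tau_l)^p.$$
With $p=4\cdot2^j$ and $a=l-j$, the right side is at most $(36\theta2^{-a})^p$. Therefore
$$\mathbb P\{\|\Pi_{j+a}B\Pi_j\|>6s\sqrt\theta\,2^{-a/4}\}\le(s^{-8}4^{-a})^{2^j}.$$
These probabilities sum to at most $3s^{-8}$ over $a,j\ge0$. For fixed $a$, the norm of $\sum_j\Pi_{j+a}B\Pi_j$ is the largest norm of its summands. Outside the exceptional events, symmetry of $B$ gives
$$\|B\|\le2\sum_{a\ge0}6s\sqrt\theta\,2^{-a/4}\le76s\sqrt\theta.\qquad∎$$

### C.2 Upper bounds

Assume $\Gamma_n>0$, since otherwise all risks vanish. Replace $H$ in $Z_S$ by the covariance of an independent sample, using Jensen's inequality. Write $t'-2t=\frac32(t'-t)-\frac12(t'+t)$, randomly swap paired examples, and split the supremum. This gives
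$$n\,\mathbb EZ_S\le3\,\mathbb EY,\qquad Y=\sup_{\|v\|\le1}\sum_{i=1}^n(\epsilon_i-\tfrac13)\langle x_i,v\rangle^2.$$

Condition on the features. Fix $u\ge1$ and put
$$k=u\Gamma_n,\qquad A=\sum_ix_ix_i^\top,\qquad v_i=(A+kI)^{-1/2}x_i.$$
Then $\sum_iv_iv_i^\top\preceq I$. Relabel so that $\|v_i\|$ is nonincreasing, and let $A_m=\sum_{i\le m}x_ix_i^\top$. By the definition of the widths, the eigenvalues of $A_m$ beyond its largest $M$ sum to at most $m\sigma_M^2$. Since $A\succeq A_m$,
$$m\|v_m\|^2\le\operatorname{tr}\big(A_m(A_m+kI)^{-1}\big)\le M+m\sigma_M^2/k.$$
Taking $M=0$ and $M=\lceil\sqrt m\rceil-1$ yields
$$\|v_m\|^2\le\min\Big\{\frac1{u\log2},\ \frac1{\sqrt m}+\frac2{u\log(m+1)}\Big\}.$$
Use the first bound for $m\le u^2$ and the second for $m>u^2$. In both cases, $\|v_m\|^2\log(m+1)\le Cu^{-1/2}$.

If $\|\sum_i\epsilon_iv_iv_i^\top\|\le1/3$, then $\sum_i\epsilon_ix_ix_i^\top\preceq(A+kI)/3$, and so $Y\le k/3$. Lemma C.1 with $\theta=Cu^{-1/2}$ therefore gives
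$$\mathbb P\{Y>u\Gamma_n/3\}\le C'u^{-2}.$$
Integration proves $\mathbb EZ_S\le C''\Gamma_n/n$. Together with (F3), this proves Theorem 5.1(i) and the interpolating upper bound in (ii). Applying (F1) after dividing features and labels by $\sigma_0$ gives $\mathcal R_{\rm free}\le\sigma_0^2/(2n)$.

### C.3 Lower bounds

Choose $x\in\mathcal X$ with $\|x\|\ge\sigma_0/2$. Draw it with probability $1/(n+1)$, and draw zero otherwise. The targets $\pm x/\|x\|$ are indistinguishable when $x$ is absent, an event of probability at least $1/e$. Thus
$$\mathcal R_{\rm int}\ge\mathcal R_{\rm free}\ge\frac{\sigma_0^2}{8e(n+1)}.$$
This proves the unrestricted lower bound and handles the terms $M<64$ in $\Gamma_n$.

Now fix $64\le M<n$ with $\sigma_M>0$, and put $m=\lfloor\sqrt M\rfloor$ and $s=\sigma_M/2$. We use the classical maximal-volume selection. Choose $x_0,\dots,x_m\in\mathcal X$ spanning a parallelotope of volume at least half the supremum over all such choices. Let $E_j$ be the span of these vectors with $x_j$ omitted. Replacing $x_j$ by any other point of $\mathcal X$ shows that
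$$\operatorname{dist}(x_j,E_j)\ge\tfrac12\sup_{x\in\mathcal X}\operatorname{dist}(x,E_j)\ge\tfrac12\sigma_m\ge s.$$
There are therefore vectors $u_j$ with $\|u_j\|\le1$ and $\langle x_i,u_j\rangle=s\mathbf 1\{i=j\}$.

Define $p$ by $(1-p)^n=1/(4m)$. Then $mp\le1/2$ and $p\ge\log(M+2)/(4n)$. Choose $J$ uniformly from $\{0,\dots,m\}$. Instance $J$ has target $u_J$ and draws each $x_j$ with $j\ne J$ with probability $p$. Otherwise it draws the barycenter $\bar x=(m+1)^{-1}\sum_jx_j\in\mathcal X$.

The labels of these features are zero and $s/(m+1)$, respectively, regardless of $J$. The posterior of $J$ is thus uniform on the unobserved indices, also after conditioning on the estimator's randomness.

By the calculation in (A.4), with probability at least $3/16-2^{-n}\ge1/8$, the barycenter is observed and exactly two indices $j,j'$ are unobserved. Every interpolator $w$ then satisfies $\langle x_j,w\rangle+\langle x_{j'},w\rangle=s$. Its posterior expected risk is at least
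$$\frac p4\big(\langle x_j,w\rangle^2+\langle x_{j'},w\rangle^2\big)\ge\frac{ps^2}8.$$
For every interpolating estimator, some fixed $J$ consequently has expected risk at least
$$\frac{ps^2}{64}\ge\frac{\sigma_M^2\log(M+2)}{1024\,n}.$$
Maximizing over $M$ completes the proof of Theorem 5.1. ∎
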